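# Blind Model Averaging Is Nearly Optimal – Local Data Cannot Replace Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-interactive private learning, each of $w$ users holds $n$ records and sends one message. Blind model averaging (BlindAvg) is the simplest such protocol: users train locally, add noise, and securely average their models. Its general guarantee is that of a learner with $n$ records, whereas a central learner has $nw$. Kirschte, Meiser, Ardalan, and Mohammadi closed this gap for strongly regularized support vector machines (SVMs).

We show that in general no non-interactive protocol can close it, even on IID data. If a constant fraction of the users may collude with the server, then all $w$ users together have the worst-case error of one user with $n\cdot\mathrm{polylog}(w)$ records. This holds for any message length, for any trusted setup, and under computational differential privacy. It applies to $K$-class large-margin classification, to hinge-loss minimization, and to the SVM objective at every regularization below the threshold at which averaging becomes exact. BlindAvg is therefore minimax optimal for these tasks up to polylogarithmic factors.

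We also show that $R$ rounds multiply the effective sample size by at most $(R\log w)^{O(R)}$, both for train-and-pass protocols and for repeated Gaussian-noised secure summation. Any polynomial gain in $w$ thus takes $\Omega(\log w/\log\log w)$ rounds.

## I. Introduction

Users join a distributed learning protocol to obtain a better model than they could train alone. When their data is sensitive and their devices are rarely online, the protocol should be differentially private (DP) and should ask each of them for one message only.

Kirschte et al. [1] study a protocol with both properties, building on [2], [3]. In *blind model averaging* (BlindAvg), each of $w$ users trains a regularized linear model on its $n$ records and adds Gaussian noise. One secure summation then releases the average. The noise is of the same order as for a central learner with all $N=nw$ records, so the open issue is utility.

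The alternative is to aggregate gradients or model updates over many rounds. This can reach central accuracy [4], at the price of repeated synchronization. One may hope that large local datasets make the synchronization unnecessary. A user with many IID records already knows a good model, so it could anticipate the questions that later rounds would ask.

**Our Work.** We show that this hope fails in the worst case. In Section II-A, we determine the best accuracy of non-interactive protocols up to polylogarithmic factors. In Section II-B, we bound what a few additional rounds can achieve.

## II. Problem Statements & Contributions

### A. Can a Single Message Close the $1/w$ Gap?

All records $(x,y)$ are drawn IID from a distribution $\mathcal P$ with $x\in\mathbb R^p$ and $\|x\|\le1$. We call $\mathcal P$ *$(K,\gamma)$-separable* if $y\in\{1,\dots,K\}$ and there are vectors $f_1,\dots,f_K$ of norm at most $1$ such that, almost surely, $\langle f_y-f_c,x\rangle\ge\gamma$ for all $c\ne y$. For labels $y\in\{\pm1\}$, the hinge risk and the SVM objective are
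$$\mathcal L(f)=\mathbb E\,(1-y\langle f,x\rangle)_+,\qquad \mathcal J(f)=\mathcal L(f)+\tfrac\Lambda2\|f\|^2 .$$

A protocol is *$(\varepsilon,\delta,\beta)$-private* if it is $(\varepsilon,\delta)$-DP against a server that colludes with up to a $\beta$-fraction of the users (Definition 4). The experiments in [1] use $\beta=1/2$.

**Problem Statement 1.** Averaging preserves the utility of local training [3], which leaves a factor of $w$ to central learning. Kirschte et al. [1] remove this factor for hinge-loss SVMs with sufficiently large $\Lambda$. For other problems, is the factor a weakness of averaging, or does every non-interactive protocol incur it?

**Our Contribution 1.** We address this in three steps.

**(C1.1)** *How accurate can a non-interactive protocol be?* It can be only polylogarithmically better than a single user.

**Theorem 1.** Let $n\ge1$, $w\ge2$, $\varepsilon>0$, $\delta\le1/w$, $0<\beta\le1$, and
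$$\Gamma=\big(10\lceil\log_2(e^\varepsilon w)\rceil\big)^{12}.$$
Every $(\varepsilon,\delta,\beta)$-private non-interactive protocol obeys the following bounds.

(a) Let $K\ge2$, $\gamma^2\le1/\Gamma$, and $p\ge K/\gamma^2$. On some $(K,\gamma)$-separable distribution, the output classifier, which need not be linear, has expected error at least
$$\frac1\Gamma\min\Big\{1,\frac{\beta K}{\gamma^2n}\Big\}.$$

(b) Let $0<\Lambda<1$ and $p\ge\Gamma^{1/3}n/\beta$. On some distribution, the output $\hat f$ satisfies
$$\mathbb E\,\mathcal J(\hat f)-\min_f\mathcal J(f)\ge\frac{(1-\Lambda)^3}{\Gamma}\min\Big\{1,\frac{\beta}{\Lambda n}\Big\}.$$

(c) Let $B\ge2$ and $p\ge\Gamma^{1/3}n/\beta$. On some distribution, the output $\hat f$, of any norm, satisfies
$$\mathbb E\,\mathcal L(\hat f)-\min_{\|f\|\le B}\mathcal L(f)\ge\frac1{\sqrt\Gamma}\min\Big\{1,B\sqrt{\beta/n}\Big\}.$$

Privacy is only needed against non-uniform attackers that run the protocol's algorithms and evaluate its output $O(e^{2\varepsilon}w^2)$ times. In particular, for constant $\varepsilon$ the bounds hold for efficient computationally DP protocols.

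**(C1.2)** *Does BlindAvg reach this limit?* It does, with exact local minimizers of the softmax and hinge losses. The next theorem follows from standard stability arguments.

**Theorem 2.** Let $\varepsilon\le1$, $\beta<1$, and $w\ge w_0:=\frac4\varepsilon\sqrt{\ln(1.25/\delta)/(1-\beta)}$. BlindAvg is $(\varepsilon,\delta,\beta)$-private and achieves the following in expectation.

(a) With the softmax loss and $\Lambda=1/n$, its error on $(K,\gamma)$-separable distributions is $O\big(K\ln^2(Kn)/(\gamma^2n)\big)$.

(b) With the hinge loss, its excess SVM objective is at most
$$\frac{2}{\Lambda n}+\frac{w_0}{\Lambda N}+\frac{p\,w_0^2}{2\Lambda N^2}.$$
For $\Lambda\ge1$, the first term improves to $2/(\Lambda N)$.

(c) With the hinge loss and $\Lambda=1/(B\sqrt n)$, its excess hinge risk over the ball of radius $B$ is at most $4B/\sqrt n$.

**(C1.3)** *For which regularization does collaboration pay off?* The threshold is exactly $\Lambda=1$. For $\Lambda\ge1$, the average equals the central SVM, which is the phenomenon found in [1]. For every fixed $\Lambda<1$, all but a polylogarithmic part of the factor $w$ is lost, whatever the protocol. Table I collects the rates.

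**Table I.** Rates for constant $\varepsilon$ and $\beta\in(0,1)$, omitting polylogarithmic factors. The SVM rows assume $p\le N$. Entries marked $\ast$ are optimal among non-interactive protocols under the conditions of Theorem 1.

| Task | One user alone | BlindAvg | Central DP |
|---|---|---|---|
| $K$ classes, margin $\gamma$ | $K/(\gamma^2n)$ | $K/(\gamma^2n)$ $\ast$ | $K/(\gamma^2nw)$ |
| SVM, $\Lambda\le1-\Omega(1)$ | $1/(\Lambda n)$ | $1/(\Lambda n)$ $\ast$ | $1/(\Lambda nw)$ |
| SVM, $\Lambda\ge1$ | $1/(\Lambda n)$ | $1/(\Lambda nw)$ | $1/(\Lambda nw)$ |
| Hinge risk, radius $B$ | $B/\sqrt n$ | $B/\sqrt n$ $\ast$ | $B/\sqrt{nw}$ |

### B. How Many Rounds Does It Take?

As future work, Kirschte et al. propose *train-and-pass* protocols, in which one cohort of users hands its aggregate to the next. The usual interactive baseline instead queries the same users repeatedly through noised secure sums. Definitions 5 and 6 formalize both families and allow arbitrary local computation.

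**Problem Statement 2.** Do a few such rounds, together with large local datasets, recover central accuracy?

**Our Contribution 2.** They do not.

**Theorem 3.** Parts (a)–(c) of Theorem 1 hold with $\Gamma=(10k)^{12R}$ in each of the following cases:

1. for $R$-stage train-and-pass protocols with $\delta\le1/w$, where $k=\lceil\log_2(e^\varepsilon w)\rceil$;
2. for $R$-round noisy-sum protocols, where $k=4R\lceil\log_2w\rceil+2R^4+4$ and $\beta=1$.

For example, fix $\varepsilon$, $\beta$, $\Lambda<1$, and $c>0$, and let $n\ge1/\Lambda$. An excess SVM objective of $w^{-c}/(\Lambda n)$ in high dimension requires $\Gamma=\Omega(w^c)$. Hence $R=\Omega(\log w/\log\log w)$, however large $n$ is.

## III. Preliminaries

### A. Differential Privacy

A mechanism is $(\varepsilon,\delta)$-DP if, for datasets $D,D'$ that differ in one record, every test satisfies
$$\Pr_D[\text{accept}]\le e^\varepsilon\Pr_{D'}[\text{accept}]+\delta .$$
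Computational DP asks this of efficient tests only. We use record-level privacy, so our lower bounds also apply to the stronger user-level notion.

### B. Protocols

**Definition 4 (Non-interactive protocol).** A setup draws keys $(\kappa_0,\dots,\kappa_w)$ from an arbitrary joint distribution, independently of the data. The keys include all random coins. User $i$ sends a message computed from its dataset $D^{(i)}$ and $\kappa_i$. The server computes its output from $\kappa_0$ and the messages.

The *view of a coalition* $C$ consists of $\kappa_0$, the keys of $C$, and the messages of all other users. The protocol is $(\varepsilon,\delta,\beta)$-private if, whenever $|C|\le\beta w$, this view is $(\varepsilon,\delta)$-DP in the records of the users outside $C$.

We use only one consequence of this definition, which we call *replay*. From its view, a coalition can compute what the server would have seen for any choice of the coalition's own datasets. Replay also holds when an ideal functionality gives the server the sum, or the shuffled multiset, of the messages. The coalition then sees the corresponding aggregate of the honest messages. We count these protocols as non-interactive too, so secure summation, robust shuffling, and local DP are all covered.

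**Definition 5 (Train-and-pass).** There are $R$ disjoint cohorts of at most $w$ users each. In stage $r$, cohort $r$ runs an $(\varepsilon,\delta,\beta)$-private non-interactive protocol with a fresh setup. This protocol may depend on everything the server has seen before. Privacy holds against unbounded attackers.

**Definition 6 (Noisy sums).** The same $w$ users take part in $R$ rounds. In each round, the server uses the earlier results to choose vector-valued maps $F_1,\dots,F_w$, each of record-level $\ell_2$-sensitivity at most $1$. It receives $\sum_iF_i(D^{(i)})+\mathcal N(0,I)$.

After rescaling, Definition 6 covers gradient averaging and federated averaging with any number of local steps, provided the noise scale is at least the sensitivity.

## IV. Related Work

**Non-interactive Local Privacy.** Smith, Thakurta, and Upadhyay [5] asked whether private convex learning needs interaction. Separations were given for masked parities [6] and for classes of large margin complexity [7].

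The closest result is by Dagan and Feldman [8]. They show that non-interactive, locally private learning of large-margin halfspaces needs exponentially many users. Their users hold one record each and have no secure aggregation, and they leave lower bounds for several rounds open. We adopt their idea of hiding a halfspace behind matching moments. Our construction also withstands a user's other records, and it can be nested.

**Shuffling and Secure Summation.** Cheu and Ullman [9], building on [10], prove lower bounds for robust shuffle protocols. Our hybrid argument over records follows theirs. Their bounds also hold for pan-private algorithms, which can run stochastic gradient descent [4], so they do not isolate the cost of non-interactivity. Zhang et al. [11] allow many records per user in non-interactive shuffled sparse regression. They show that a polynomial dimension factor remains in the privacy term.

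**One-shot Averaging.** With Lipschitz Hessians, averaging has mean squared error $O(1/N+1/n^2)$, and this can fail without that assumption [12]. Shamir, Srebro, and Zhang [13] give instances on which averaged empirical minimizers are no better than one of them. Lower bounds for intermittent communication [14] assume first-order oracles. These negative results restrict the algorithm, whereas ours permit any local computation.

**Cryptography.** Definition 4 is the model of non-interactive secure computation [15], and replay is its residual-function attack [15], [16]. We combine replay with a correlation statistic in the spirit of tracing attacks [17].

Some collusion must be allowed for a lower bound to hold. Without it, any function can be computed securely with one message per user [18], even through a shuffler [19]. Similarly, two rounds of shuffling with persistent keys and an honest majority can emulate a central curator [20]. This is why Definitions 5 and 6 exclude keys that persist across rounds.

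## V. Our Contribution 1: The Limits of a Single Message

We split the distribution into many rare *blocks*. Each block is a small large-margin problem with a hidden direction $u$ and a hidden bit $\omega$. The bit is needed for classification, and it can only be measured by someone who already knows $u$.

Rarity has two effects. First, each user has too few records from a block to find $u$. Second, the users with any record from that block are few enough to form a coalition. By replay, a protocol that reveals $\omega$ also answers the measurement for many other directions. Together, these answers expose an honest record.

### A. One Block

We state the construction with $R$ nested directions. Theorem 1 needs only $R=1$. For integers $k,R\ge1$, put
$$d=16k^4,\qquad d'=Rd+1,\qquad \alpha=\frac1{72k^2},\qquad \gamma_0=\frac1{2\sqrt R\,d^R}.$$
A *secret* consists of $u_1,\dots,u_R\in\{\pm1\}^d$ and $\omega\in\{\pm1\}$.

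We write points of $V=\{\pm1\}^{d'}$ as $v=(\xi_1,\dots,\xi_R,s)$ with $\xi_r\in\{\pm1\}^d$. We set $z_r=\langle u_r,\xi_r\rangle$ and $\bar v=v/\sqrt{d'}$. Densities, the inner product $\langle\cdot,\cdot\rangle_V$, and the norm $\|\cdot\|_V$ refer to the uniform distribution on $V$.

**Lemma 7 (Block).** For every secret there are densities $P_0,\dots,P_R$ and $P_{R+1}=Q$ with values in $[0,4]$. For $r\le R$, the density $P_r$ depends on the secret only through $u_1,\dots,u_r$. Moreover:

1. Some unit vector $\theta$ has $\langle\theta,\bar v\rangle\ge\gamma_0$ on the support of $Q$.
2. The event $z_1=\dots=z_R=0$ has $Q$-probability $\alpha^R$. Given this event, $s=\omega$ and $(\xi_1,\dots,\xi_R)$ is uniform subject to it.
3. Let $1\le r<r'\le R+1$ and $\rho=P_{r'}-P_r$. Then $|\rho|\le1$. If $u_r$ is uniform and the rest of the secret is fixed, then every fixed $h\colon V\to\mathbb R$ satisfies
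$$\mathbb E\,\langle\rho,h\rangle_V^2\le16^{-k}\|h\|_V^2 .$$

The proof is in Appendix A. The bound of $4$ on the densities is what controls local data: $m$ records from a block change the likelihood of a secret by a factor of at most $4^m$.

### B. Many Blocks

A *block distribution* has $T$ blocks of mass $q$ each, with independent uniform secrets. A record of block $j$ is a fixed function of $(j,v,y)$, where $v\sim Q$ under the secret of block $j$ and $y$ is an independent uniform sign. The remaining mass $1-Tq$ follows a fixed background distribution.

We say that a protocol *misses the bits* at $(k,R)$ if the following holds for every block distribution with $q\le\beta/(50Rn)$. For each block, any guess of $\omega$ computed from the output and from that block's $u_1,\dots,u_R$ is correct with probability at most $3/5$.

**Lemma 8 (From bits to utility).** A protocol that misses the bits at $(k,R)$ obeys parts (a)–(c) of Theorem 1 with $\Gamma=(10k)^{12R}$. It suffices to consider guesses that evaluate the output on one random point.

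The proof is in Appendix B.

### C. The Replay Attack

**Lemma 9 (Replay).** Let $k=\lceil\log_2(e^\varepsilon w)\rceil$, $\delta\le1/w$, and $nq\le1/50$. Fix an $(\varepsilon,\delta,\beta)$-private non-interactive protocol for at most $w$ users. Fix all secrets except one direction $u=u_r$ of one block, which is uniform. Let $\psi\in[0,1]$ be a possibly randomized function of $u$ and of what the server sees. Replacing $Q$ by $P_r$ in this block changes $\mathbb E\psi$ by at most $5nq/\beta$.

The proof is in Appendix C.

*Proof of Theorem 1.* Take $R=r=1$, and let $\psi$ indicate a correct guess. Under $P_1$ the data does not depend on $\omega$, so the guess is correct with probability at most $1/2$. By Lemma 9, it is correct under $Q$ with probability at most $1/2+1/10$. Now apply Lemma 8.

The attackers in Appendix C perform $4^k\le4e^{2\varepsilon}w^2$ replays and evaluations of $\psi$. This gives the computational statement. ∎

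Theorem 2 is proved in Appendix E.

## VI. Our Contribution 2: The Limits of a Few Rounds

With nested directions, each round can uncover only the next one. After $R$ rounds the server may know $u_1,\dots,u_R$, but it has had no opportunity to measure $\omega$.

*Proof of Theorem 3, case 1.* Fix a block. Let hybrid $r$ be the execution in which each stage $r'\le r$ draws this block from $P_{r'}$ and all later stages draw it from $Q$.

Hybrids $r-1$ and $r$ differ only in stage $r$. In both, the history before stage $r$ is independent of $u_r$, given the other secrets. Condition on that history and on those secrets. This fixes the protocol of stage $r$ and leaves $u_r$ uniform.

Later cohorts have fresh data and keys. Hence the probability of a correct final guess is a function $\psi$ of $u_r$ and of what the server sees in stage $r$. By Lemma 9, the two hybrids differ by at most $5nq/\beta\le1/(10R)$.

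Hybrid $0$ is the real execution, and hybrid $R$ does not involve $\omega$. So the protocol misses the bits, and Lemma 8 applies. ∎

When records are reused, conditioning on the history makes them dependent, and the argument above fails. We instead split the Gaussian noise into $R$ parts and spend one part on each level of an induction.

**Lemma 10 (Reused data).** Every $R$-round noisy-sum protocol misses the bits at $(k,R)$, with $\beta=1$ and $k=4R\lceil\log_2w\rceil+2R^4+4$.

The proof is in Appendix D. Together with Lemma 8, it gives case 2 of Theorem 3.

## VII. Limitations & Discussion

**Worst-case Distributions.** Our hard distributions are high-dimensional and depend on $n$ and $w$. They are compatible with the good empirical results of [1]. They show that an explanation of such results must use properties of the data beyond being IID and separable.

**Logarithmic Factors.** We have not optimized $\Gamma$, and it is too large to give numerical predictions at practical sizes.

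**More Rounds and Fewer Colluders.** We prove matching upper bounds only for $R=1$ and constant $\beta$. It remains open whether polylogarithmically many rounds suffice for SVMs. We also do not show that the dependence on $\beta$ is optimal as $\beta\to0$.

**Trust Assumptions.** Helper servers that only compute a sum, as in [1], are covered. Non-colluding servers that run general secure computation on secret-shared records are not, because they prevent replay.

## Appendix: Proofs

### A. Proof of Lemma 7 (Block)

We first build a bounded function of $\langle u,\xi\rangle$ that is positive at $0$ and has only tiny Fourier coefficients. Supporting it on perfect squares is an idea from dual polynomials for OR [21].

**Step 1: the function $\nu$.** For uniform $\xi\in\{\pm1\}^d$, let $z$ be the sum of its coordinates. Put $b_i=\Pr[z=4i^2]$ for $0\le i\le k$. The central binomial coefficient satisfies $1/\sqrt{2d}\le b_0\le1/\sqrt d\le1/4$. With $g=2i^2\le\sqrt d/2$,
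$$\frac{b_i}{b_0}=\prod_{l=1}^{g}\Big(1-\frac{g}{d/2+l}\Big)\ge1-\frac{2g^2}{d}\ge\frac12 .$$
Hence $b_i\ge1/(12k^2)$.

Let $c_0=1$ and $c_i=2(-1)^i\binom{2k}{k+i}/\binom{2k}{k}$ for $1\le i\le k$. Define
$$\nu(4i^2)=\alpha c_i/b_i,$$
and $\nu=0$ elsewhere. Since $|c_i|\le2$, we have $|\nu|\le1/3$.

**Step 2: its Fourier coefficients.** The function $\xi\mapsto\nu(z)$ is symmetric. Its coefficient at a set of size $\ell$ is
$$\hat\nu_\ell=\alpha\sum_{i=0}^kc_i\,\mathcal K_\ell(4i^2).$$
Here $\mathcal K_\ell(z)$ is the conditional mean, given $z$, of a product of $\ell$ distinct coordinates. It is a Krawtchouk polynomial of degree $\ell$ in $z$.

The sum is a multiple of $\sum_{i=-k}^k(-1)^i\binom{2k}{k+i}\mathcal K_\ell(4i^2)$. This is a finite difference of order $2k$ of a polynomial of degree $2\ell$, so it vanishes for $\ell<k$.

If $z=4i^2$, the number of negative coordinates is $8k^4-2i^2$, which is even. The product of all coordinates is then $1$, and therefore $\hat\nu_\ell=\hat\nu_{d-\ell}$.

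Only $k\le\ell\le d-k$ remains, where $\binom d\ell\ge(d/k)^k\ge16^k$. Parseval's identity gives $\binom d\ell\hat\nu_\ell^2\le1/9$. Thus $\hat\nu_\ell^2\le16^{-k}/9$ for all $\ell$.

For uniform $u$ and any $H\colon\{\pm1\}^d\to\mathbb R$, it follows that
$$\mathbb E_u\Big(\mathbb E_\xi\,\nu(\langle u,\xi\rangle)H(\xi)\Big)^2=\sum_{A\subseteq[d]}\hat\nu_{|A|}^2\hat H(A)^2\le\frac{16^{-k}}9\,\mathbb E H^2. \tag{1}$$

**Step 3: the densities.** Define
$$\mu(z)=\begin{cases}0,&z<0,\\ \nu(0),&z=0,\\ 2(1-\alpha)/(1-b_0),&z>0.\end{cases}$$
Then $\mathbb E\mu(z)=1$. Since $\alpha\le b_0\le1/4$, the last value lies in $[2,8/3]$.

For a density $F$ of the coordinates after $\xi_r$, with values in $[0,4]$, let
$$\Phi_r(F)=\mu(z_r)+\nu(z_r)(F-1).$$
This function has mean $1$. It equals $0$ if $z_r<0$, equals $\nu(0)F$ if $z_r=0$, and lies in $[1,11/3]$ if $z_r>0$. So it is again a density with values in $[0,4]$. Set
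$$P_r=\Phi_1\circ\dots\circ\Phi_r(1)\quad(0\le r\le R),\qquad Q=\Phi_1\circ\dots\circ\Phi_R(1+\omega s).$$

**Step 4: the three properties.** For property 1, consider the linear form $\sum_rd^{R-r}z_r+\omega s$ on the support of $Q$. If all $z_r$ vanish, then $s=\omega$ and the form equals $1$. Otherwise, the first nonzero $z_r$ is positive and even. The form is then at least
$$2d^{R-r}-(d^{R-r}+\dots+d+1)\ge1.$$
Its coefficient vector has squared norm at most $2d^{2R-1}$, and $d'\le2Rd$. Normalizing gives the margin $\gamma_0$.

For property 2, note that $Q=(\alpha/b_0)^R(1+\omega s)$ when all $z_r$ vanish, and that this event has uniform probability $b_0^R$.

For property 3, unrolling gives $\rho=\nu(z_1)\cdots\nu(z_r)(F-1)$ for a density $F\le4$ of the later coordinates. So $\rho=\nu(z_r)G$, where $|G|\le3$ and $G$ involves neither $u_r$ nor $\xi_r$. In particular $|\rho|\le1$. Apply (1) to $H(\xi_r)=\mathbb E[Gh\mid\xi_r]$, which satisfies $\mathbb EH^2\le9\|h\|_V^2$. ∎

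### B. Proof of Lemma 8 (From Bits to Utility)

Put $\pi_0=\alpha^R/3$. We will use
$$\frac{\pi_0^2\gamma_0^2}{R}=\frac1{36R^2\,(72^2\cdot256)^R\,k^{12R}}\ge\frac{10^4}{\Gamma}. \tag{2}$$

**Every block has error at least $\pi_0$.** Let $h_j\colon V\to\{+1,-1,\bot\}$ be computed from the output. Let $(v,y)$ be a fresh draw from block $j$. We claim that
$$\Pr[h_j(yv)\ne y]\ge\pi_0, \tag{3}$$
where the probability includes the secrets.

Condition on $z_1=\dots=z_R=0$, which has probability $\alpha^R$. Then $yv=(\xi',s')$, where $\xi'$ is uniform subject to this event and $s'=y\omega$ is an independent uniform sign. This point can be sampled from $u_1,\dots,u_R$ alone, and its label is $y=\omega s'$. So $h_j$ is correct exactly when the guess $s'h_j(\xi',s')$ equals $\omega$. That has probability at most $3/5$, which proves (3).

In each construction below, $\mathbb R^p$ contains a coordinate $e_0$ and $T$ further orthogonal copies of $\mathbb R^{d'}$, with embeddings $\iota_j$. We write $\theta_j$ for the separator of block $j$. We prove each bound on average over the secrets, so it also holds for some fixed secrets.

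**Part (a).** By (2), $\gamma\le\gamma_0/2$. Hence $T_0:=\lfloor\gamma_0^2/\gamma^2\rfloor-1\ge\gamma_0^2/(2\gamma^2)$. Take
$$q=\frac\beta{50Rn},\qquad T=\min\{\lfloor K/2\rfloor T_0,\ \lfloor1/q\rfloor\}.$$
The dimension used is $1+Td'\le K/\gamma^2$.

Form $\lfloor K/2\rfloor$ disjoint pairs of classes $(c^+,c^-)$, and assign at most $T_0$ blocks to each pair. A record of block $j$ has $x=\iota_j(y\bar v)$ and the label $c^y$ from its pair. The background record is $e_0$ with label $1$.

Let $f_{c^\pm}=\pm(\gamma/\gamma_0)\sum_j\iota_j(\theta_j)$, summed over the blocks of the pair. An unpaired class gets the zero vector. Finally, add $\gamma e_0$ to $f_1$. Each squared norm is at most $(\gamma/\gamma_0)^2(T_0+1)\le1$. On every record, the correct class has score at least $\gamma$ and all others have score at most $0$. So the distribution is $(K,\gamma)$-separable.

By (3), the expected error is at least
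$$\pi_0Tq\ge\pi_0\min\Big\{\frac12,\ \frac{\beta K\gamma_0^2}{300R\gamma^2n}\Big\},$$
and (2) gives the claim.

**Common construction for (b) and (c).** Take $T=\lceil50Rn/\beta\rceil\le51Rn/\beta$ and $q=\eta/T$, with $\eta\le1/4$ chosen below. The dimension used is $1+Td'\le\Gamma^{1/3}n/\beta$.

Let $a,b>0$ with $a^2+b^2=1$, and let $\Delta\in(0,1]$. A record of block $j$ has label $y$ and
$$yx=a(1-\Delta)e_0+b\,\iota_j(\bar v).$$
Write $f=f_0e_0+\sum_j\iota_j(f_j)$. Any unused coordinates can only increase the objective.

If $f_0=1/a$, such a record has hinge loss $(\Delta-b\langle f_j,\bar v\rangle)_+$. Apply (3) to the sign of $\langle\hat f_j,\cdot\rangle$, with value $\bot$ at zero. It shows that, after $\hat f_0$ is reset to $1/a$, the blocks contribute expected hinge risk at least $\eta\pi_0\Delta$.

By contrast, the blocks contribute no hinge risk at
$$f^\circ=\frac{e_0}a+\frac\Delta{b\gamma_0}\sum_j\iota_j(\theta_j),\qquad \|f^\circ\|^2=\frac1{a^2}+\frac{T\Delta^2}{b^2\gamma_0^2}.$$
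It remains to choose a background for which resetting $f_0$ to $1/a$ never increases the objective.

**Part (b).** Let $a^2=2\Lambda/(1+\Lambda)$ and $\eta=(1-\Lambda)/4$, so that $b^2\ge(1-\Lambda)/2$. The background has $yx=ae_0$.

For $f_0>1/a$, the slope of $\mathcal J$ in $f_0$ is at least
$$\Lambda/a-\eta a=a\big(\tfrac{1+\Lambda}2-\eta\big)>0.$$
For $f_0<1/a$, it is at most
$$\Lambda/a-(1-\eta)a=-a(1-\Lambda)/4<0.$$
So $f_0=1/a$ is optimal whatever the other coordinates are, and
$$\mathbb E\,\mathcal J(\hat f)-\mathcal J(f^\circ)\ge\eta\pi_0\Delta-\frac{\Lambda T\Delta^2}{2b^2\gamma_0^2}.$$
Choose $\Delta=\min\{1,\eta\pi_0b^2\gamma_0^2/(\Lambda T)\}$. The right side is then at least
$$\frac{\eta\pi_0\Delta}2\ge\min\Big\{\frac{(1-\Lambda)\pi_0}8,\ \frac{(1-\Lambda)^3\pi_0^2\gamma_0^2\beta}{3264\,R\Lambda n}\Big\},$$
and (2) gives the claim.

**Part (c).** Let $a=b=1/\sqrt2$ and $\eta=1/4$. The background puts mass $1/2$ on $yx=ae_0$ and mass $1/4$ on $yx=-ae_0$.

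The slope of $\mathcal L$ in $f_0$ is at least $a/4-\eta a=0$ for $f_0>1/a$. It is at most $-a/4$ for $f_0<1/a$. So $f_0=1/a$ is again optimal.

Choose $\Delta=\min\{1,B\gamma_0/(2\sqrt T)\}$. Then $\|f^\circ\|^2\le2+B^2/2\le B^2$. The expected excess risk is at least
$$\frac{\pi_0\Delta}4\ge\min\Big\{\frac{\pi_0}4,\ \frac{\pi_0\gamma_0}{8\sqrt{51R}}\,B\sqrt{\beta/n}\Big\},$$
and (2) gives the claim. ∎

### C. Proof of Lemma 9 (Replay)

Let $w'\le w$ be the number of users. Let $I$ be the set of record positions that fall into the chosen block. Condition on $I$, on all records outside $I$, and on the signs $y$ inside $I$. None of these depends on $u$ or on whether the block follows $Q$ or $P_r$.

By Markov's inequality, $|I|>\beta w'$ has probability at most $nq/\beta$. From now on, assume $|I|\le\beta w'$.

**One switch.** We switch the positions in $I$ from $Q$ to $P_r$ one at a time. Consider one switch. Its position belongs to a user $i$, who has $m$ further positions in $I$. Let $C$ be the set of all other users with a position in $I$. Then $C$ is an admissible coalition, and the users outside $C\cup\{i\}$ have fixed data.

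Write $v\in V$ for the vector at the switched position and $S\in V^m$ for those at the further positions of user $i$. Let $W_u(S)\le4^m$ be the density of $S$ in the current hybrid, and let $\rho_u=Q-P_r$.

Let $\Psi(u,S,v)$ be the mean of $\psi$ when user $i$ holds $(S,v)$ and the data of $C$ is drawn from the current hybrid given $u$. Up to sign, the switch changes $\mathbb E\psi$ by
$$\tau=\mathbb E\big[W_u(S)\,\rho_u(v)\,\Psi(u,S,v)\big],$$
where $u$, $S$, and $v$ are independent and uniform.

**The attack.** Draw $S$ and $v$ uniformly. Draw $M=4^k$ independent uniform candidates $u^1,\dots,u^M$. For each candidate, draw datasets for $C$ from the current hybrid given that candidate.

Given the view of $C$, replay the protocol with each of these $M$ choices. Let $\psi_l$ be the value of $\psi$ on $u^l$ and the $l$-th replay. Compute
$$Y=\frac1M\sum_{l=1}^MW_{u^l}(S)\,\rho_{u^l}(v)\,\psi_l,\qquad |Y|\le4^m .$$

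First suppose that user i holds $(S,v)$. Each summand then has mean $\tau$, so $\mathbb E_{\rm in}Y=\tau$.

Now suppose that user $i$ holds $(S,v_0)$ for a fixed $v_0\in V$. Then $v$ is independent of $S$, of the candidates, and of all $\psi_l$. Averaging over $v$ first gives
$$\mathbb E_{\rm out}Y^2\le\frac{16^m}{M^2}\sum_{l,l'}\mathbb E\big|\langle\rho_{u^l},\rho_{u^{l'}}\rangle_V\big|\le16^m\Big(\frac1M+4^{-k}\Big).$$
The diagonal terms use $|\rho|\le1$. The other terms use property 3 of Lemma 7 with $h=\rho_{u^{l'}}$. Hence $\mathbb E_{\rm out}|Y|\le\sqrt2\cdot4^m2^{-k}$.

**Applying privacy.** Fix $S$, $v$, and all other random choices of the attack. The two experiments now differ in one honest record, and $Y$ is a function of the coalition's view. Apply DP to the tests $|Y|>t$, integrate over $t\in[0,4^m]$, and average over the fixed choices. This yields
$$|\tau|\le\mathbb E_{\rm in}|Y|\le e^\var\varepsilon\,\mathbb E_{\rm out}|Y|+4^m\delta\le4^m\,\frac{\sqrt2+1}w\le\frac{3\cdot4^m}w .$$

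**Summing up.** Each of the at most $nw$ positions lies in $I$ with probability $q$. Given that it does, $m$ has the distribution $\mathrm{Bin}(n-1,q)$, so $\mathbb E4^m\le e^{3nq}\le4/3$. The total change is therefore at most
$$\frac{nq}\beta+nwq\cdot\frac4w\le\frac{5nq}\beta .\qquad∎$$

### D. Proof of Lemma 10 (Reused Data)

Fix a block. Condition on the other blocks' secrets, on the set $I$ of this block's positions, on the records outside $I$, and on the signs inside $I$.

Put $m=\lceil\log_2w\rceil$. The probability that some user has more than $m$ positions in $I$ is at most $w(nq)^{m+1}\le1/50$. We exclude this event.

**The inductive quantity.** For $0\le r\le R$, consider randomized $r$-round noisy-sum protocols with sensitivity $1$ and noise variance $r/R$. We compare two experiments with uniform secret:

- each position in $I$ follows its own prescribed density from $\{P_r,\dots,P_{R+1}\}$;
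- all positions in $I$ follow $P_r$.

Positions are independent given the secret. Let $\epsilon_r$ be the supremum of the total variation distance between the two laws of the triple (secret, server coins, transcript). The supremum ranges over protocols, prescriptions, sets $I$ with at most $m$ positions per user, and the fixed data. Clearly $\epsilon_0=0$.

**One switch.** Let $r\ge1$, and switch the positions to $P_r$ one at a time. Consider a position of user $i$ with density difference $\rho$. As in Appendix C, let $v$ be its vector and let $S$ be the user's other vectors in $I$, with density $W(S)\le4^m$.

In every round, split the noise into independent parts of variances $1/R$ and $(r-1)/R$. Add the first part to the summand of user $i$, and call the results $X_1,\dots,X_r$. Add the second part to the sum of the other users, and call the results $X'_1,\dots,X'_r$. The original transcript is $X+X'$.

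In the *reference experiment*, $S$ is uniform and user $i$ holds $(S,v_0)$. Fix all records and the server's coins. Let $h(v)$ be the likelihood ratio of $(X,X')$ between the inputs $(S,v)$ and $(S,v_0)$.

The conditional laws of the $X'_l$ cancel from this ratio. What remains is a product of $r$ Gaussian likelihood ratios, each with variance $1/R$ and shift at most $1$. So the function $h$ is determined by $S$, the coins, $X$, and $X'_1,\dots,X'_{r-1}$. Successive conditioning gives, for every $g\ge1$,
$$\mathbb E\,h(v)^g\le e^{g(g-1)R^2/2}, \tag{4}$$
whatever the other users hold.

Take any test $\psi\in[0,1]$ of the secret, the coins, and the transcript. The switch changes its mean by
$$\big|\mathbb E_{\rm ref}\big[W(S)\,\psi\,\langle\rho,h\rangle_V\big]\big|\le4^m\,\mathbb E_{\rm ref}\,|\langle\rho,h\rangle_V| .$$

**Using the induction.** In the reference experiment, the data of user $i$ is independent of the secret. The server could therefore generate $S$ and $X$ itself. Then $X'_1,\dots,X'_{r-1}$ is the transcript of an $(r-1)$-round protocol with noise variance $(r-1)/R$.

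Consequently, drawing all other users' positions from $P_{r-1}$ changes the joint law of the secret and $h$ by at most $\epsilon_{r-1}$ in total variation.

After this replacement, $h$ is independent of $u_r$ given the rest of the secret. Property 3 of Lemma 7 and (4) with $g=2$ bound the mean of $|\langle\rho,h\rangle_V|$ by $4^{-k}e^{R^2/2}$.

Before the replacement, $|\rho|\le1$ and (4) with $g=2R$ bound its $L^{2R}$ norm by $e^{R^3}$. Couple the two experiments optimally and apply Hölder's inequality on the event that they differ. With $\lambda=1-1/(2R)$, this gives
$$\mathbb E_{\rm ref}|\langle\rho,h\rangle_V|\le e^{R^3}\big(4^{-k}+\epsilon_{r-1}^{\lambda}\big).$$

**Solving the recursion.** There are at most $wm$ switches, so
$$\epsilon_r\le A\big(4^{-k}+\epsilon_{r-1}^\lambda\big),\qquad A=wm\,4^me^{R^3}.$$
By induction, $\epsilon_r\le(2A)^r4^{-k\lambda^r}$. Since $\lambda^R\ge1/2$ and $2A\le16^m4^{R^3}$,
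$$\epsilon_R\le2^{4Rm+2R^4-k}=1/16 .$$
The density $P_R$ does not involve $\omega$. A guess is therefore correct with probability at most $1/2+1/16+1/50<3/5$. ∎

### E. Proof of Theorem 2 (Utility of BlindAvg)

We use stability [22] and output perturbation [23], [24].

Let $\ell$ be the hinge or the softmax cross-entropy loss. As a function of the model, it is convex and $G$-Lipschitz, with $G=1$ or $G=\sqrt2$ respectively. In this proof, $\mathcal L$ and $\mathcal J$ refer to $\ell$, and $\hat{\mathcal L}$ is the local empirical risk.

User $i$ computes the minimizer $f^{(i)}$ of $\hat{\mathcal L}+\frac\Lambda2\|\cdot\|^2$ and adds $\mathcal N(0,w\sigma^2I)$, where $\sigma=w_0/(\Lambda N)$. The output is $\bar f+Z$ with $\bar f=\frac1w\sum_if^{(i)}$ and $Z\sim\mathcal N(0,\sigma^2I)$.

**Stability.** Drop one summand from a local objective, keeping the factor $1/n$. By strong convexity, the minimizer moves by at most $\|g\|/(\Lambda n)$. Here $g$ is the subgradient of the dropped loss in the original optimality condition. So replacing a record moves the minimizer by at most $(\|g\|+\|g'\|)/(\Lambda n)\le2G/(\Lambda n)$.

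**Privacy.** The average has sensitivity at most $2\sqrt2/(\Lambda N)$. The honest users contribute noise of standard deviation at least $\sqrt{1-\beta}\,\sigma$. This is $\sqrt{2\ln(1.25/\delta)}/\varepsilon$ times that sensitivity bound, which gives $(\varepsilon,\delta)$-DP for $\varepsilon\le1$ [25, Theorem A.1].

**Local risk.** Exchange a training record with an independent test record. By the stability bound, $\mathbb E[\mathcal L(f^{(i)})-\hat{\mathcal L}(f^{(i)})]$ is at most $2/(\Lambda n)$ for the hinge loss.

For softmax, let $s_y$ be the predicted probability of the true label. Then $\|\nabla\ell\|\le\sqrt2(1-s_y)\le\sqrt2\,\ell$. The same difference is therefore at most $\frac4{\Lambda n}\mathbb E\hat{\mathcal L}(f^{(i)})$.

The expected empirical optimum is at most $\min\mathcal J$. With Jensen's inequality, we obtain for the hinge and softmax losses respectively
$$\mathbb E\,\mathcal J(\bar f)\le\min\mathcal J+\frac2{\Lambda n},\qquad \mathbb E\,\mathcal L(\bar f)\le\Big(1+\frac4{\Lambda n}\Big)\min\mathcal J .$$

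**Part (a).** Scaling the separating vectors by $\ln(Kn)/\gamma$ gives loss at most $1/n$. Hence
$$\min\mathcal J\le\frac1n+\frac{\Lambda K\ln^2(Kn)}{2\gamma^2}.$$
Write the loss as $\ln\big(1+\sum_{c\ne y}e^{\langle f_c-f_y,x\rangle}\big)$. By concavity of the logarithm, adding $Z$ multiplies its mean by at most $e^{\sigma^2}$. For $\Lambda=1/n$ we have $\sigma=w_0/w\le1$. A misclassified point has loss at least $\ln2$, which proves (a).

**Part (b).** In expectation, adding $Z$ increases the hinge risk by at most $\sigma$ and the regularizer by $\Lambda p\sigma^2/2$. This gives the first bound.

For $\Lambda\ge1$, the empirical mean of $yx/\Lambda$ minimizes the objective with the linear loss $1-y\langle f,x\rangle$. This loss is at most the hinge loss and equals it on the unit ball, which contains that mean. So the mean is also the SVM solution. Hence $\bar f$ is the SVM of all $N$ records, and the stability bound applies with $N$ in place of $n$.

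**Part (c).** The excess hinge risk is at most
$$\frac{\Lambda B^2}2+\frac2{\Lambda n}+\sigma\le\frac{4B}{\sqrt n}.$$

The central rates in Table I follow from the same calculations for one learner with $N$ records, taking $\Lambda=w_0/N$ in (a) and $\Lambda=\sqrt{w_0/N}/B$ in (c). ∎
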